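# Borda Count and Metrics on Restricted Domains: How Many Rankings Can Be Kept

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borda count minimizes the sum of Spearman distances, but Viappiani showed that no metric characterizes it. We ask how many of the $n!$ rankings can be kept if a metric is required, with votes and centroids both confined to the rankings that are kept. For an exact characterization the answer is $2^{n-1}$, and no scoring rule with strictly decreasing weights does better.

If the medians of the metric may lose a factor $1+\varepsilon$ in total Spearman distance, the answer grows in steps. For $\varepsilon=n^{-\alpha}$, with $\alpha>0$ and $1/\alpha$ not an integer, it is $2^{\lceil 1/\alpha\rceil n+o(n)}$. A factor 2 allows all rankings, while any smaller constant factor allows only $(n!)^{1-\Omega(1)}$. The main tool is a stable form of the Danzer–Grünbaum theorem on sets without obtuse angles, with a tolerance that does not depend on the dimension.

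## 1 Introduction

A common way to summarize a population of rankings is to choose a centroid that minimizes a sum of distances. One would like the centroid to agree with a familiar aggregation rule. One would also like the distance to be a metric, since many guarantees for clustering depend on the triangle inequality.

These two wishes conflict. The Spearman distance characterizes Borda count [Marden, 1996], and a positional version of it characterizes every scoring rule with strictly decreasing weights [Viappiani, 2015]. However, no metric characterizes Borda count [Viappiani, 2015, Proposition 2]. The proof uses only three rankings. It leaves open whether the conflict disappears when some rankings are excluded, when a small error is accepted, or when both are allowed.

In this work we measure how far the impossibility extends. We restrict votes and centroids to a *domain* of rankings, and we accept a relative error $\varepsilon$ in total Spearman distance. The largest domain on which a metric can then reproduce Borda count has a size that we denote by $M(n,\varepsilon)$.

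We show that $M(n,0)=2^{n-1}$. Our main result is that $M(n,\varepsilon)$ gains a factor $2^{n+o(n)}$ each time $\varepsilon$ passes one of the scales $n^{-1},n^{-1/2},n^{-1/3},\dots$, and gains nothing in the exponential rate between them. We also show that 2 is the smallest constant factor attainable on domains of size $(n!)^{1-o(1)}$. Table 1 collects the results. Logarithms are in base 2.

Table 1: The largest domain on which a metric reproduces Borda count within a factor $1+\varepsilon$, with centroids in the domain.

| Tolerance | $M(n,\varepsilon)$ | Proposition |
|---|---|---|
| $\varepsilon=0$ | $2^{n-1}$ | 3 |
| $\varepsilon=n^{-\alpha}$, $\alpha>0$, $1/\alpha$ not an integer | $2^{\lceil 1/\alpha\rceil n+o(n)}$ | 9 |
| $n\to\infty$, then $\varepsilon\to0$ | $(n!)^{(1+o(1))/\log(1/\varepsilon)}$ | 9 |
| any fixed $\varepsilon<1$ | at most $(n!)^{1-\Omega(1)}$ | 11 |
| $\varepsilon\ge1$ | $n!$ | 10 |

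## 2 Aggregation on a Restricted Domain

### 2.1 Scoring Rules and Distances

There are $n\ge2$ items. A ranking $\pi\in S_n$ gives item $i$ the position $\pi(i)$, and we view it as a vector in $\mathbb R^n$. A scoring rule has weights $w(1)>\dots>w(n)$; **weights are strictly decreasing throughout**. Borda count has $w(r)=n-r+1$. The Spearman and positional Spearman distances are

$$d_S(\pi,\sigma)=\|\pi-\sigma\|^2,\qquad d_{PS}(\pi,\sigma)=\|w\circ\pi-w\circ\sigma\|^2,$$

where the norm is Euclidean. They coincide for Borda weights.

A *domain* is a nonempty set $X\subseteq S_n$, and a *profile* is a nonempty finite sequence $\sigma_1,\dots,\sigma_m\in X$. Item $i$ has score $v(i)=\sum_u w(\sigma_u(i))$. The *scoring rule on $X$* returns the rankings $\pi\in X$ that maximize $\sum_i w(\pi(i))v(i)$, or equivalently that minimize

$$D_{PS}(\pi)=\sum_{u=1}^m d_{PS}(\pi,\sigma_u).$$

Whenever $X$ contains rankings that sort the items by score, exactly those rankings are returned. For $X=S_n$ this is the usual rule.

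### 2.2 Characterization by a Metric

Given a metric $d$ on $X$, a *median* of a profile is a ranking $\pi\in X$ that minimizes $\sum_u d(\pi,\sigma_u)$.

**Definition 1.** *Let $\varepsilon\ge0$. A metric on $X$ $\varepsilon$-characterizes the scoring rule on $X$ if every median $\pi$ of every profile satisfies*

$$D_{PS}(\pi)\le(1+\varepsilon)\min_{\pi'\in X}D_{PS}(\pi').$$

*The largest size of a domain that admits such a metric is $M_w(n,\varepsilon)$. For Borda weights we write $M(n,\varepsilon)$.*

The metric is arbitrary. In particular, it need not treat the items symmetrically.

We say that a subset of $\mathbb R^n$ has property $(T_\varepsilon)$ if all its points $x,y,z$ satisfy

$$\|x-z\|^2\le(1+\varepsilon)\left(\|x-y\|^2+\|y-z\|^2\right).$$

Equivalently,

$$\langle x-y,z-y\rangle\ge-\frac{\varepsilon}{2}\left(\|x-y\|^2+\|z-y\|^2\right).\tag{1}$$

Thus $(T_0)$ means that the set has no obtuse angle. Part (a) below adapts the argument of [Viappiani, 2015].

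**Proposition 1.**

*(a) If a metric $\varepsilon$-characterizes the scoring rule on $X$, then $\{w\circ\pi:\pi\in X\}$ has property $(T_\varepsilon)$.*

*(b) If a metric $d$ on $X$ satisfies $a\,d\le d_{PS}\le(1+\varepsilon)a\,d$ for some $a>0$, then it $\varepsilon$-characterizes the scoring rule on $X$.*

**Proof:** (a) Let $d$ be the metric, and take $N+1$ copies of $x\in X$ and $N$ copies of $z\in X$. By the triangle inequality, the total distance of any $y$ exceeds that of $x$ by at least $d(x,y)$. So $x$ is the unique median, and for every $y\in X$,

$$N\,d_{PS}(x,z)\le(1+\varepsilon)\left[(N+1)\,d_{PS}(x,y)+N\,d_{PS}(y,z)\right].$$

Divide by $N$ and let $N\to\infty$.

(b) If $\pi$ is a median and $\pi'\in X$, then

$$D_{PS}(\pi)\le(1+\varepsilon)a\sum_u d(\pi,\sigma_u)\le(1+\varepsilon)a\sum_u d(\pi',\sigma_u)\le(1+\varepsilon)D_{PS}(\pi').\qquad\blacksquare$$

Our upper bounds on $M_w$ use only part (a). They therefore also hold if ties between medians are broken favorably, or if the metric is defined on $S_n$ and centroids may leave the domain.

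## 3 Exact Characterization

We recall a classical result.

**Proposition 2.** [Danzer and Grünbaum, 1962] *A subset of $\mathbb R^N$ with no obtuse angle has at most $2^N$ points. If it has $2^N$ points, it is the vertex set of an $N$-dimensional parallelotope.*

Take a rooted binary tree $T$ whose leaves are the items. Ordering the two children of each of its $n-1$ internal nodes gives a ranking. The resulting $2^{n-1}$ rankings form a *group-separable* domain $X_T$ [Inada, 1964; Karpov, 2019].

**Proposition 3.** *For all strictly decreasing weights, $M_w(n,0)\le2^{n-1}$. Borda count attains this bound, because $d_S$ is a metric on every $X_T$. Among convex weights, only Borda weights and their affine images attain it.*

**Proof:** The vectors $w\circ\pi$ lie in a hyperplane, so the bound follows from Propositions 1(a) and 2.

For an internal node $t$ whose children have leaf sets $A_t$ and $B_t$, let $a_t=|B_t|\mathbf 1_{A_t}-|A_t|\mathbf 1_{B_t}$. For $\pi\in X_T$, put $\xi_t(\pi)=1$ if $A_t$ comes after $B_t$, and $\xi_t(\pi)=-1$ otherwise. The number of items before $i$ minus the number after $i$ is $2\pi(i)-(n+1)$. Grouping these items by their lowest common ancestor with $i$ gives

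$$\pi=\frac{n+1}{2}\mathbf 1+\frac12\sum_t\xi_t(\pi)\,a_t.$$

The vectors $a_t$ are pairwise orthogonal. Indeed, incomparable nodes give disjoint supports, each $a_t$ has sum zero, and the vector of a proper ancestor of $t$ is constant on the support of $a_t$. Hence

$$d_S(\pi,\sigma)=\sum_{t:\ \xi_t(\pi)\ne\xi_t(\sigma)}\|a_t\|^2.\tag{2}$$

This is a weighted Hamming distance, and so a metric. Its medians are exactly the outputs of Borda count on $X_T$.

Suppose now that $w$ attains the bound, and let $\bar w$ be the average weight. The parallelotope of Proposition 2 spans the hyperplane and is inscribed in a sphere centered at $\bar w\mathbf 1$. It therefore has the same center, so $w(r)+w(n+1-r)=2\bar w$ for all $r$. The differences $w(r)-w(r+1)$ then form a palindrome. For convex weights they are also monotone, and hence constant. ■

The restriction on centroids matters. Without it, the exponent is halved.

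**Proposition 4.** *Suppose that, for every profile from $X$, the medians over $S_n$ of some fixed metric on $S_n$ are the usual Borda rankings. Then $|X|\le2^{\lfloor n/2\rfloor}$, and this is best possible.*

**Proof:** Any $x,y\in X$ are both medians of the profile $(x,y)$. So both list the items in nondecreasing order of $x(i)+y(i)$. Each class of items with equal sum occupies the same interval of positions in $x$ and in $y$, in opposite orders. It follows that $(y\circ x^{-1})^2=\mathrm{id}$.

Rename the items so that $\mathrm{id}\in X$. Then $x^2=y^2=(y\circ x)^2=\mathrm{id}$ for all $x,y\in X$, so $X$ generates an abelian 2-group. A transitive abelian permutation group is regular, so the order of our group is at most the product of its orbit sizes. Each orbit size $o$ is a power of 2 and thus satisfies $o\le2^{\lfloor o/2\rfloor}$. This gives the bound.

For equality, allow each pair of items $\{2j-1,2j\}$ to occupy positions $2j-1,2j$ in either order. Borda count and the Kendall tau medians both keep the pairs in place and order each pair by majority, with both orders allowed in a tie. ■

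From now on, centroids belong to the domain, as in Definition 1.

## 4 Approximate Characterization

### 4.1 Large Domains

Under Borda weights, every arithmetic progression of positions is a scaled copy of a smaller instance. We can therefore use the domain $X_T$ at several scales, one after another.

**Proposition 5.** *For every $\gamma\in(0,1)$ there is a constant $C$ such that, for all $n$ and all integers $J\ge1$,*

$$Cn^{-1/J}\le\varepsilon\le1\quad\Longrightarrow\quad M(n,\varepsilon)\ge2^{(1-\gamma)(J+1)n}.$$

**Proof:** Put $q=\lceil4/\gamma\rceil$, $C=33q^4$ and $\lambda=\lceil32q^2/\varepsilon\rceil$. Then $\lambda\le33q^2/\varepsilon\le n^{1/J}/q^2$, so $\lambda^J\le n/q^2$. Let $Q\subseteq S_q$ be a domain of the form $X_T$, so that $|Q|=2^{q-1}$.

*One level.* Fix $l\in\{0,\dots,J\}$ and let $s=\lambda^l$. Cut the positions into intervals of length $qs$, leaving fewer than $qs\le n/q$ positions unused. Cut each interval into $s$ progressions with $q$ terms and step $s$. The number $N$ of progressions satisfies $N\ge(1-1/q)\,n/q$.

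A word $\omega\in Q^N$ defines a permutation $g_\omega$ of the positions. It acts on the $p$-th progression as $\omega_p$ and fixes the unused positions. Every position moves by less than $qs$, and

$$\|g_\omega-g_{\omega'}\|^2=s^2\sum_{p=1}^N d_S(\omega_p,\omega'_p).\tag{3}$$

By Proposition 3, this is a metric on words.

Following [Gilbert, 1952], choose a maximal set of words that pairwise differ in more than $N/q$ places. At most $2^N|Q|^{N/q}$ words differ from a given word in $N/q$ places or fewer. The set $\mathcal C_l$ of corresponding permutations therefore satisfies

$$\log|\mathcal C_l|\ge N\left[(1-1/q)(q-1)-1\right]\ge N(q-3)\ge(1-4/q)\,n\ge(1-\gamma)\,n.$$

Distinct members of $Q$ have Spearman distance at least 2, and $2N/q\ge n/q^2$. So distinct $g,g'\in\mathcal C_l$ satisfy

$$\lambda^l\sqrt n/q\le\|g-g'\|\le q\lambda^l\sqrt n.\tag{4}$$

*All levels.* To a sequence $(g_0,\dots,g_J)$ with $g_l\in\mathcal C_l$, associate the ranking $\pi=g_0\circ g_1\circ\dots\circ g_J$. For two distinct sequences, let $l$ be the largest index at which they differ, and define their distance as $d=\|g_l-g'_l\|^2$.

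This is a metric. Given three distinct sequences, consider the largest level at which they do not all agree. If they are pairwise different there, the triangle inequality follows from (3). Otherwise two sides of the triangle are equal and the third comes from a lower level. The third side is then no longer than the others, by (4) and $\lambda\ge q^2$.

It remains to compare $d$ with $d_S$. With $l$ as above, let $h=g_{l+1}\circ\dots\circ g_J$. Then $\|g_l\circ h-g'_l\circ h\|=\sqrt d$, since composing with $h$ only permutes coordinates. The levels below $l$ move each item by at most $\sum_{j<l}q\lambda^j\le2q\lambda^{l-1}$. By (4),

$$\left|\,\|\pi-\pi'\|-\sqrt d\,\right|\le4q\lambda^{l-1}\sqrt n\le\tau\sqrt d,\qquad\text{where }\tau=\frac{4q^2}{\lambda}\le\frac{\varepsilon}{8}.$$

So distinct sequences give distinct rankings, and $(1-\tau)^2d\le d_S\le(1+\tau)^2d$. Since $(1+\tau)^2/(1-\tau)^2\le1+8\tau\le1+\varepsilon$, Proposition 1(b) applies. ■

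### 4.2 Sets with Nearly No Obtuse Angle

The *spread* of a finite set is its diameter divided by its smallest nonzero distance; a single point has spread 1. To match Proposition 5, we need the bound of Proposition 2 to survive, up to a small loss in the exponent, for sets with property $(T_\varepsilon)$ and spread $K$ of order $1/\varepsilon$.

Let $a,a',b,b'$ be points of such a set, with mutual distances at most $R$. Put $u=a-a'$ and $v=b-b'$. Applying (1) at $a'$ and at $a$ gives

$$-\varepsilon R^2\le\langle u,b-a'\rangle\le\|u\|^2+\varepsilon R^2.$$

The same holds for $b'$, and the roles of $u$ and $v$ can be exchanged. Hence

$$|\langle u,v\rangle|\le\min(\|u\|,\|v\|)^2+2\varepsilon R^2.\tag{5}$$

Used directly, (5) has a negligible error only when $\varepsilon K^2$ is small. To reach the condition that $\varepsilon K$ is small, we show that well separated scales must share the same $n$ dimensions.

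**Proposition 6.** *Let $\delta\in(0,1)$, $G=1+16/\delta$ and $B\ge1$. There is a constant $c_0=c_0(\delta,B)>0$ for which the following holds. Let $A_1,\dots,A_L$ be nonempty finite subsets of a set in $\mathbb R^n$ with property $(T_\varepsilon)$, and let $r_1,\dots,r_L>0$. Suppose that*

1. *$A_l\cup\dots\cup A_L$ has diameter at most $r_l$, for every $l$;*
2. *distinct points of $A_l$ are at distance at least $r_l/B$, for every $l$;*
3. *$r_{l+1}\le r_l/(GB)$, for every $l<L$;*
4. *$\varepsilon r_1/r_L\le c_0$.*

*Then $\prod_l|A_l|\le(2+2\delta)^n$.*

**Proof:** Let $\beta=1/(2+\delta)$. Choose an integer $\nu\ge1$ with $(97B/\delta)^{1/\nu}\le(2+2\delta)\beta$, and put $c_0=\delta\beta^\nu/(128B^2)$.

Call a nonzero difference of two points of $A_l$ a *chord* of $A_l$. If no set has a chord, there is nothing to prove. Otherwise define the seminorm

$$\|z\|_*=\max_u\frac{|\langle u,z\rangle|}{\|u\|},$$

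where $u$ ranges over the chords of all the sets.

Fix a chord $u$ of $A_l$. Conditions 1–3 give

$$r_l/B\le\|u\|\le r_l,\qquad \|u\|\le G^{j-l}r_j\ \ (j\le l),\qquad r_j\le G^{l-j}\|u\|\ \ (j>l).\tag{6}$$

By (5), every chord $v$ of $A_j$ satisfies

$$\frac{|\langle u,v\rangle|}{\|u\|\,r_j}\le\frac{\min(\|u\|,r_j)^2}{\|u\|\,r_j}+e_j,\qquad e_j=\frac{2\varepsilon\max(r_j,r_l)^2}{\|u\|\,r_j}.\tag{7}$$

Summing one geometric series over $j\le l$ and another over $j>l$, we get

$$\sum_je_j\le\frac{4\varepsilon r_1+4\varepsilon r_l^2/r_L}{\|u\|}\le\frac{8c_0r_l}{\|u\|}\le8c_0B.\tag{8}$$

Consider arrays $\mathbf a=(a_{j,i})$ with $a_{j,i}\in A_j$, for $1\le j\le L$ and $0\le i<\nu$. Define

$$F(\mathbf a)=\sum_{j=1}^L\sum_{i=0}^{\nu-1}\frac{\beta^i}{r_j}\,a_{j,i}.$$

We claim that distinct arrays satisfy

$$\frac{\delta\beta^\nu}{8B}\le\|F(\mathbf a)-F(\mathbf a')\|_*\le6.\tag{9}$$

*Upper estimate.* By (6), the first term on the right of (7) is at most $G^{-|j-l|}$. Also $\sum_i\beta^i\le2$. The seminorm is therefore at most

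$$2\left(1+\frac{2}{G-1}+8c_0B\right)\le6.$$

*Lower estimate.* Among the entries where the arrays differ, choose $(l,i)$ that maximizes $\beta^i/(G^lr_l)$. Put $u=a_{l,i}-a'_{l,i}$ and expand $\langle u,F(\mathbf a)-F(\mathbf a')\rangle/\|u\|$ entry by entry. The chosen entry contributes

$$\Delta=\beta^i\|u\|/r_l\ge\beta^\nu/B.$$

We bound the other entries in absolute value by (7). Their errors $e_j$ contribute at most $16c_0B$ in total, by (8). Their main terms are bounded as follows.

- In row $l$, the arrays agree before column $i$, by maximality. The later columns contribute at most $\Delta\beta/(1-\beta)=\Delta/(1+\delta)$.
- In a row $j\ne l$ where the arrays differ, let $i_j$ be the first column of disagreement. Maximality gives $\beta^{i_j}/r_j\le G^{j-l}\beta^i/r_l$. By (6), the row contributes at most
$$\frac{2\beta^{i_j}\min(\|u\|,r_j)^2}{\|u\|\,r_j}\le2G^{j-l}\Delta\,\min\left(1,\frac{r_j}{\|u\|}\right)^2\le2G^{-|j-l|}\Delta.$$

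The rows $j\ne l$ thus contribute at most $4\Delta/(G-1)=\delta\Delta/4$ together. Since $1-1/(1+\delta)\ge\delta/2$, the seminorm is at least

$$\frac{\delta\Delta}{4}-16c_0B\ge\frac{\delta\beta^\nu}{8B}.$$

This proves (9).

Pass to the quotient by the kernel of the seminorm, which has dimension at most $n$. By comparing volumes of balls, a set of diameter at most 6 with mutual distances at least $s$ has at most $(1+12/s)^n$ points. Hence

$$\Big(\prod_l|A_l|\Big)^\nu\le\left(\frac{97B}{\delta\beta^\nu}\right)^n.$$

The choice of $\nu$ completes the proof. ■

An arbitrary set need not have gaps between its scales. We create them at a small cost in entropy.

**Proposition 7.** *For every $\gamma>0$ there is a constant $c>0$ such that, in every dimension $n$, a finite set $Y\subset\mathbb R^n$ with property $(T_\varepsilon)$ and spread $K$ satisfies*

$$\varepsilon K\le c\quad\Longrightarrow\quad|Y|\le2^{(1+\gamma)n}.$$

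**Proof:** Choose $\delta\in(0,1)$ and an integer $b\ge2$ such that $\log(2+2\delta)\le(1-1/b)(1+\gamma)$. Put $G=1+16/\delta$, $\Lambda=8G$, $B=8\Lambda^{b-1}$ and $c=c_0(\delta,B)/\Lambda^{b+1}$. We may assume that $|Y|\ge2$ and that the smallest distance in $Y$ is 1.

Let $Y_t=Y$ for integers $t\le0$. For $t\ge1$, let $Y_t$ be a maximal subset of $Y_{t-1}$ with mutual distances at least $\Lambda^t$. Give each point of $Y_{t-1}$ a nearest point of $Y_t$ as its parent, and let $p_t(y)$ be the ancestor of $y$ in $Y_t$. Then $\|p_s(y)-p_t(y)\|\le2\Lambda^t$ for all $s\le t$. If $t^*$ is the least integer with $\Lambda^{t^*}>K$, then $Y_{t^*}$ is a single point.

Choose $y$ uniformly from $Y$, and let $h_t=H(p_t(y)\mid p_{t+1}(y))$, where $H$ is Shannon entropy. These numbers vanish outside $0\le t<t^*$ and sum to $\log|Y|$. Some residue class of indices modulo $b$ carries at most a fraction $1/b$ of the sum. Delete that class.

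The remaining integers form runs of length $b-1$. List the runs that meet $[0,t^*)$ in decreasing order, as $[s_l,t_l)$ for $l=1,\dots,L$. Thus $t_l-s_l=b-1$ and $t_{l+1}=t_l-b$. Define

$$A_l(y)=\{p_{s_l}(y'):\ y'\in Y,\ p_{t_l}(y')=p_{t_l}(y)\}.$$

By the chain rule,

$$\sum_{s_l\le t<t_l}h_t=H\big(p_{s_l}(y)\mid p_{t_l}(y)\big)\le\mathbb E\log|A_l(y)|.$$

So we can fix a point $y$ with $\sum_l\log|A_l(y)|\ge(1-1/b)\log|Y|$.

We check the four conditions of Proposition 6, with $r_l=8\Lambda^{t_l}$.

1. Every point of $A_l(y)$ is within $4\Lambda^{t_l}$ of $y$, and the $t_l$ decrease.
2. Distinct points of $A_l(y)$ are at distance at least $\Lambda^{s_l}=r_l/B$.
3. We have $r_l/r_{l+1}=\Lambda^b=GB$.
4. We have $r_1/r_L\le\Lambda^{t^*+b}\le\Lambda^{b+1}K$.

It follows that $(1-1/b)\log|Y|\le n\log(2+2\delta)$. ■

The hypothesis has the right order of magnitude. With $J=1$, the construction in Proposition 5 gives sets with property $(T_\varepsilon)$, spread $O_\gamma(1/\varepsilon)$ and at least $4^{(1-\gamma)n}$ points.

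### 4.3 The Matching Bound

For a scoring rule, define

$$R_w=\frac{w(1)-w(n)}{\min_r\,[w(r)-w(r+1)]}.$$

Borda count has $R_w=n-1$.

**Proposition 8.** *For every $\gamma>0$ there is a constant $C$ such that, for all $n$, all strictly decreasing weights $w$ and all integers $J\ge1$,*

$$\varepsilon\le R_w^{-1/J}/C\quad\Longrightarrow\quad M_w(n,\varepsilon)\le2^{(1+\gamma)Jn}.$$

**Proof:** By Proposition 3 we may assume $\varepsilon>0$. Let $c$ be given by Proposition 7 for $\gamma/2$. Choose $\theta\in(0,1)$ with $\theta^{-\theta}(1+\theta)/(1-\theta)\le2^{\gamma/2}$, and put $C=2/(c\sqrt\theta)$.

Scale $w$ so that its smallest gap is 1. Then $d_S\le d_{PS}$. The vectors $w\circ\pi$ of a domain as in Definition 1 have property $(T_\varepsilon)$, and their diameter is at most $R_w\sqrt n$.

Consider any subset of these vectors, of diameter at most $\Delta$. Choose in it a maximal set with mutual distances at least $\varepsilon\Delta/c$. By Proposition 7, this set has at most $2^{(1+\gamma/2)n}$ points. Assigning each vector to a nearest chosen point splits the subset into that many pieces, each of diameter at most $2\varepsilon\Delta/c$.

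After $J$ rounds there are at most $2^{(1+\gamma/2)Jn}$ pieces. Each has diameter at most

$$(2\varepsilon/c)^JR_w\sqrt n\le\theta^{J/2}\sqrt n\le\sqrt{\theta n}.$$

Two rankings in the same piece therefore differ by an integer vector $z$ with $\|z\|_1\le\|z\|^2\le\theta n$. The number of such vectors is at most

$$\theta^{-\theta n}\sum_{z\in\mathbb Z^n}\theta^{\|z\|_1}=\left(\theta^{-\theta}\,\frac{1+\theta}{1-\theta}\right)^n\le2^{\gamma n/2}.$$

Multiplying by the number of pieces gives the bound. ■

Together, Propositions 5 and 8 place the step from $2^{Jn}$ to $2^{(J+1)n}$ at $\varepsilon$ of order $n^{-1/J}$. Their constants do not depend on $J$, so they also cover constant tolerances.

**Proposition 9.**

*(a) If $\alpha>0$ is fixed and $1/\alpha$ is not an integer, then*

$$M(n,n^{-\alpha})=2^{\lceil1/\alpha\rceil n+o(n)}.$$

*(b) For fixed $\varepsilon>0$, consider the lower and upper limits of $\log M(n,\varepsilon)/\log n!$ as $n\to\infty$. Both are $(1+o(1))/\log(1/\varepsilon)$ as $\varepsilon\to0$.*

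**Proof:** Fix $\gamma\in(0,1)$ and a constant $C\ge1$ that works in both propositions.

(a) Let $J=\lceil1/\alpha\rceil$. Since $\alpha>1/J$, Proposition 8 applies for large $n$. If $J\ge2$, then $\alpha<1/(J-1)$, so Proposition 5 applies with $J-1$ for large $n$. If $J=1$, the lower bound is Proposition 3. Now let $\gamma\to0$.

(b) Let $\varepsilon<1/C$. Apply Proposition 5 with $J=\lfloor\log n/\log(C/\varepsilon)\rfloor$ and Proposition 8 with $J=\lceil\log n/\log(1/(C\varepsilon))\rceil$. Since $\log n!\sim n\log n$, both limits lie between

$$\frac{1-\gamma}{\log(C/\varepsilon)}\qquad\text{and}\qquad\frac{1+\gamma}{\log(1/(C\varepsilon))}.$$

Let $\varepsilon\to0$ and then $\gamma\to0$. ■

## 5 The Factor Two

We now turn to large tolerances. The next statement is a form of the familiar comparison between a median and a mean.

**Proposition 10.** *On every domain, the metric $\sqrt{d_{PS}}$ 1-characterizes the scoring rule. In particular, $M(n,1)=n!$.*

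**Proof:** Write $d=\sqrt{d_{PS}}$. Let $\pi$ be a median and $\pi'\in X$, and put $a_u=d(\pi,\sigma_u)$, $b_u=d(\pi',\sigma_u)$ and $\Delta=d(\pi,\pi')$. We have $(a_u-\Delta)^2\le b_u^2$ and $\sum_ua_u\le\sum_ub_u$. Hence

$$\sum_ua_u^2\le\sum_u\left(b_u^2+2\Delta b_u-\Delta^2\right)\le2\sum_ub_u^2.\qquad\blacksquare$$

For Borda count, no smaller constant factor is possible even on domains of size $(n!)^{1-o(1)}$.

**Proposition 11.** *For every $\varepsilon\in[0,1)$ there is $\kappa>0$ such that $M(n,\varepsilon)\le(n!)^{1-\kappa}$ for all sufficiently large $n$.*

**Proof:** We use two standard facts [Boucheron *et al.*, 2013]. If $Z$ is a standard Gaussian vector and $f$ is 1-Lipschitz, then $\operatorname{Var}f(Z)\le1$, and $\Pr[f(Z)\le\mathbb Ef(Z)-t]\le e^{-t^2/2}$ for $t\ge0$.

We have $\sqrt{2(1+\varepsilon)}<2$, while $\sin\phi/\sin(\phi/2)\to2$ as $\phi\to0$. So we can fix $\phi,\theta\in(0,1)$ with

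$$2\sin\phi-5\theta>\sqrt{2(1+\varepsilon)}\,\big(2\sin(\phi/2)+5\theta\big).\tag{10}$$

Let $X\subseteq S_n$ have property $(T_\varepsilon)$. Let $X[t]$ be the set of points of $\mathbb R^n$ within distance $t\sqrt n$ of $X$, and let $V(t)$ be its volume. We claim that, for $n\ge\theta^{-2}$, all $p\in\mathbb R^n$ and all $s>0$,

$$\Pr\big[p+sZ\in X[\theta s]\big]\le e^{-\theta^2n/2}.\tag{11}$$

The proof of this claim uses only $(T_\varepsilon)$, which is invariant under translation and scaling. We may thus take $p=0$ and $s=1$. Let $f$ be the distance to $X$. If (11) fails, then $\mathbb Ef(Z)\le2\theta\sqrt n$, and so $\mathbb Ef(Z)^2\le4\theta^2n+1\le5\theta^2n$.

Let $Z'$ be an independent copy of $Z$. Let $x_0$ and $x_\pm$ be nearest points of $X$ to the standard Gaussian vectors $Z$ and $Z\cos\phi\pm Z'\sin\phi$. The triangle inequality in $L^2$ gives

$$\big(\mathbb E\|x_+-x_-\|^2\big)^{1/2}\ge(2\sin\phi-5\theta)\sqrt n,$$

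$$\big(\mathbb E\|x_\pm-x_0\|^2\big)^{1/2}\le\big(2\sin(\phi/2)+5\theta\big)\sqrt n.$$

Taking expectations in $(T_\varepsilon)$ for $x_+,x_0,x_-$ now contradicts (10). This proves (11).

By Markov's inequality, $\|Z\|\le2\sqrt n$ with probability at least $3/4$. Fubini's theorem and (11) then give

$$\frac34V(\theta s)\le\int_{X[3s]}\Pr\big[p+sZ\in X[\theta s]\big]\,dp\le e^{-\theta^2n/2}\,V(3s).$$

So for large $n$, we have $V(t)\le e^{-\theta^2n/4}\,V(3t/\theta)$ for every $t>0$.

The unit cubes centered at the points of $X$ show that $|X|\le V(1)$. The set $X[n]$ lies in a ball of radius $2n\sqrt n$, whose volume is at most $(10n)^n$. Iterating from $t=1$ yields

$$|X|\le(10n)^n\exp\left(-\frac{\theta^2n}{4}\left\lfloor\frac{\ln n}{\ln(3/\theta)}\right\rfloor\right).$$

By Proposition 1(a), any $\kappa$ with $0<\kappa<\theta^2/(4\ln(3/\theta))$ works. ■

## 6 Consequences for Clustering

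Distance-based clustering chooses $k$ centroids and minimizes the sum of the distances from the rankings to their centroids. On the domains of Proposition 5, the metric agrees with the Spearman distance up to scaling and a factor $1+\varepsilon$. The same is then true of the cost of every clustering. Hence, for every $k$, a clustering within a factor $\rho$ of the metric optimum is within a factor $\rho(1+\varepsilon)$ of the Spearman optimum, with centroids in the domain.

On a domain $X_T$ there is no loss, and by (2) a centroid is found by one majority vote at each node of the tree. Conversely, on domains larger than the bounds of Propositions 8 and 11, no metric gives this guarantee, even for a single cluster.

## 7 Conclusion

We determined the size of the largest domain on which a metric characterizes Borda count, with centroids in the domain. For small errors we gave a construction and an impossibility bound that agree to first order in the exponent, outside the transition windows around $\varepsilon=n^{-1/J}$. The exact exponent remains open inside these windows and for a given constant $\varepsilon\in(0,1)$. For unrestricted centroids we settled the exact case, but we do not claim that our upper bounds are tight when $0<\varepsilon<1$.

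The closest earlier result is the impossibility in [Viappiani, 2015], which concerns exact characterization on all rankings. Choosing the admissible outcome nearest to the mean vote is the idea behind mean proximity rules [Zwicker, 2008; Lahaie and Shah, 2014]. Distance rationalization [Elkind *et al.*, 2015] does obtain Borda winners from a metric. There, the distance is measured to a class of profiles with a common winner, so our bounds do not apply.

The exact upper bound $2^{n-1}$ is a direct use of [Danzer and Grünbaum, 1962]. Allowing a fixed obtuse angle, with no bound on the spread, permits doubly exponentially many points [Erdős and Füredi, 1983; Kupavskii and Zakharov, 2020]. Lim and McCann [2020] give superexponential upper bounds for a tolerance that shrinks with the dimension. Gerencsér and Harangi [2026] prove a different kind of stability, concerning sets that nearly attain the Danzer–Grünbaum bound. Proposition 7 instead keeps the base arbitrarily close to 2 under a condition that does not involve the dimension.

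Looking for large subsets with better metric behavior is the theme of metric Ramsey theory [Bartal *et al.*, 2005], and the layered metric in Proposition 5 follows the idea of metric composition used there. The subsets of polynomial size in that theory are equivalent to ultrametrics only with distortion above 2. Applied to $\sqrt{d_S}$, they approximate $d_S$ within a factor above 4, which is outside the range studied here.
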